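# Trading Re-evaluation for Reopening in Search with Dynamic Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

When an admissible and consistent heuristic improves during search, A\* can avoid reopening by re-evaluating states before it expands them. We ask what this costs. Suppose the branching factor is bounded, $n$ states are not ruled out by their first heuristic value, and the heuristic changes $q\le n$ times. Every black-box algorithm that expands only such states, and only with optimal $g$-values, needs $\Omega(nq)$ evaluations in the worst case. Never re-evaluating can cost $\Omega(nq)$ expansions instead. We show that reopening states in batches reduces both counts to $O(n\sqrt q)$. This is optimal among algorithms that propagate $g$-values by expansions and justify every expansion by a lower bound from the open list. For these, the worst-case product of the two counts is $\Theta(n^2q)$. With integer costs and speculative expansions, we also obtain $O((n+\log C^*)\sqrt{\log C^*})$ operations, where $C^*$ is the optimal solution cost.

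## Introduction

With a static consistent heuristic, A\* needs one evaluation and at most one expansion per state (Hart, Nilsson, and Raphael 1968). Some planners keep improving their heuristic while they search (Eifler and Fickert 2018; Franco and Torralba 2019), so the values on their open list become outdated.

Christen et al. (2025) formalize such *dynamic heuristics*. Their algorithm DYN-A\* has a flag for *re-evaluation*, which returns a popped state to the open list if its value has increased. For heuristics that stay consistent and never decrease, they prove that DYN-A\* does not reopen states when the flag is set, and that it may do so otherwise. Re-evaluation thus replaces one kind of repeated work with another. We ask how much of each kind is necessary, and whether either setting of the flag is a good choice.

The closest quantitative results concern static inconsistent heuristics. They are a natural baseline because caching the first value of each state yields such a heuristic. The algorithms B and B′ need quadratically many expansions in the worst case (Martelli 1977; Mérő 1984). The Delay algorithm postpones re-expansions and was presented with an $O(n^{3/2})$ bound (Sturtevant et al. 2008), which was later reported to rely on an unstated assumption (Sturtevant and Helmert 2019). Budgeted graph search needs $O(n\log C^*)$ expansions for integer costs (Helmert et al. 2019), but it *speculates*: it expands states whose $f$-value may exceed $C^*$. In none of these settings can a second evaluation of a state reveal anything.

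We study admissible, consistent, non-decreasing heuristics under bounded branching. We first show that both settings of the flag can cost a factor of $\Omega(q)$ when the heuristic changes $q\le n$ times. We then define BATCH-A\*, which reduces this factor to $O(\sqrt q)$ without speculating. A parameter trades evaluations against expansions, and we prove that the whole trade-off is tight for a class of A\*-like algorithms.

Finally, we consider speculation with integer costs. We determine its effect on the trade-off up to a logarithmic factor. For our class of heuristics and $n\ge\log C^*$, we also reduce the overhead of budgeted graph search from $\log C^*$ to $\sqrt{\log C^*}$.

## Transition Systems

We consider finite, solvable transition systems with an initial state $s_0$ and a set of goal states. Each transition $t$ has a cost $c(t)\ge0$, and at most $b$ transitions leave any state. The cost $c(\pi)$ of a path is the sum of its transition costs. We write $g^*(s)$ for the cost of an optimal path from $s_0$ to $s$, $h^*(s)$ for the cost of an optimal path from $s$ to a goal, and $C^*=h^*(s_0)$.

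**Running Example.** Let $k\ge2$ and $p\le k$ be powers of two, and let $r=k/p$. Let $\rho(i)$ be the number obtained by reversing the $\log_2k$ bits of $i$. There are *spine states* $u_0,\dots,u_k$ and *ring states* $v_0,\dots,v_{k-1}$. The initial state is $u_0$ and the goal is $u_k$. For $i<k$, we have the transitions

- $u_i\to v_{\rho(i)}$ with cost $k-1-i$,
- $u_i\to u_{i+1}$ with cost $0$, except that $u_{k-1}\to u_k$ costs $kp$, and
- $v_i\to v_{(i+1)\bmod k}$ with cost $0$.

The two transitions of $u_i$ are generated in this order. For $0\le\ell<p$, *block* $\ell$ consists of the $r$ states $u_i$ with $\lfloor i/r\rfloor=\ell$. As in the example of Mérő (1984), each spine state reveals a cheaper way into the same region. Bit reversal is a standard tool in lower bounds for data structures (e.g., Wilber 1989).

## Dynamic Heuristics

Following Christen et al. (2025), a dynamic heuristic maps a state and an information object to a value in $\mathbb R_{\ge0}\cup\{\infty\}$. The search *updates* the information with every transition it generates and may *refine* it on known states. The heuristic is *DYN-admissible* or *DYN-consistent* if fixing any reachable information gives an admissible or consistent heuristic, respectively. It is *DYN-monotonic* if updating and refining never lower a value.

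An *instance* is a transition system together with a heuristic that has all three properties. We write $h(s)$ for the value under the current information, and $h^{\mathrm{gen}}(s)$ for the value just after $s$ becomes known.

In the running example, the information is a *level* $\ell$, initially $0$. Updating with a transition into block $\ell'$ sets it to $\max\{\ell,\ell'\}$, and nothing else changes it. At level $\ell$, for $i<k$,
$$h(v_i)=k\ell,\qquad h(u_i)=k\min\{\ell,\lfloor i/r\rfloor\},\qquad h(u_k)=0 .$$
These values never decrease with $\ell$. The only transition along which they can drop is $u_{k-1}\to u_k$, whose cost exceeds all of them. The heuristic is therefore consistent at every level, and admissible because $h(u_k)=0$. We call this instance $\mathcal I(k,p)$.

### Measuring Search Effort

For each known state $s$, a search stores $g(s)$, a parent pointer, a heuristic value $\hat h(s)$, and whether $s$ is open or closed. Let $f(s)=g(s)+\hat h(s)$, and let $f_{\min}$ be the least $f$-value of an open state. Initially, $s_0$ is open, has $g(s_0)=0$, and is evaluated.

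**Definition 1.** An *A\*-like run* is any sequence of the following operations on known states, at the end of which a goal is known.

- EVALUATE$(s)$ sets $\hat h(s)$ to $h(s)$.
- EXPAND$(s)$, for a non-goal state $s$, closes $s$ and refines on $s$. For each transition $t$ from $s$ to a state $s'$, it then updates with $t$. If $s'$ is unknown or $g(s)+c(t)<g(s')$, it sets $g(s')$ to $g(s)+c(t)$, sets the parent pointer, and opens $s'$. If $s'$ was unknown, it also evaluates $s'$.

We write $E$ for the total number of evaluations and $X$ for the total number of expansions. We write $q$ for the number of expansions that change the heuristic, or $1$ if there are none. A *time* is a point between operations. By monotonicity, $h^{\mathrm{gen}}(s)\le\hat h(s)\le h(s)$ at all times. The usual open-list invariant also holds.

**Lemma 1.** *Let $\pi$ be a path from $s_0$ to $s$. At any time, either $s$ is closed and $g(s)\le c(\pi)$, or some state $u$ on $\pi$ is open and $g(u)$ is at most the cost of the prefix ending in $u$. Moreover, $f_{\min}\le C^*$.*

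*Proof.* The $g$-value of a closed state $u$ has not changed since its last expansion. For every transition $t$ from $u$ to $u'$, the state $u'$ is therefore known and
$$g(u')\le g(u)+c(t). \tag{1}$$
Following $\pi$ from $s_0$ for as long as the current state is closed proves the first claim. Goals are never closed, so an optimal solution contains an open state $u$ with $f(u)\le g(u)+h^*(u)\le C^*$. ∎

Blind search has no need for evaluations or reopening, so counting operations is only meaningful if we restrict which states may be expanded. We adapt the notion of surplus states (Goldenberg et al. 2014).

**Definition 2.** A known state $s$ is *surplus* if $g^*(s)+h^{\mathrm{gen}}(s)>C^*$. It is *certified* if $g^*(s)+h^{\mathrm{gen}}(s)\le f_{\min}$ holds now or held at an earlier time. A run has *slack* $\sigma$ if, before every expansion, at most $\sigma$ states are uncertified among those already expanded and the one about to be expanded.

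By Lemma 1, surplus states are never certified. Slack $0$ describes algorithms that do not speculate, such as A\* and B, with any policy for re-evaluating and reopening.

We write $n$ for the number of known states that are not surplus at the end of a run. Both $n$ and $q$ depend on the run. However, $n$ never exceeds the number of states with $g^*+h\le C^*$ under the initial information. In $\mathcal I(k,p)$, we have $n=2k+1$ and $q\le p$.

## The Cost of DYN-A\*

DYN-A\* inserts an entry with the current $g$- and $h$-values whenever it finds a first or cheaper path to a state with finite $h$-value, reopening the state if necessary. It pops entries by least $g+h$ and discards those of closed states. With re-evaluation, it re-inserts a popped state whose $h$-value has increased. Otherwise, it expands the state.

Christen et al. (2025) show that popped entries satisfy $g+h\le C^*$ (their Lemma 3), so no surplus state is expanded. With re-evaluation, every expanded state also has an optimal $g$-value (their Theorem 7 and the remark after it). Koyfman et al. (2024) call this property OPTEX.

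These two properties together are expensive for any algorithm. A *black-box algorithm* learns about the instance only by evaluating known states and by expanding them, which reveals their transitions, the costs, and which targets are goals. It has unlimited memory and computation and need not evaluate new states. We call it OPTEX if it expands a state only after generating an optimal path to it. The proof uses indistinguishable instances in the manner of Dechter and Pearl (1985).

**Theorem 1.** *Let $\mathcal A$ be a black-box algorithm that is OPTEX and expands at most $\sigma$ surplus states on every instance with $b\le2$. If $\sigma<k/p$, then $\mathcal A$ needs at least $k(p-1)/2$ evaluations to solve $\mathcal I(k,p)$.*

*Proof.* We first show that $\mathcal A$ expands no ring state before $u_{k-1}$. Suppose it expands $v$ earlier. All generated paths to $v$ then cost at least $1$. Redirect the ring transition of $u_{k-1}$, which costs $0$, to $v$. This gives an instance on which $\mathcal A$ behaves identically until it expands $v$, violating OPTEX.

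Now let $1\le\ell<p$ and $i<\ell r$, and suppose $\mathcal A$ does not evaluate $v=v_{\rho(i)}$ at level $\ell$. Modify the instance as follows:

- remove all transitions between ring states,
- add a transition $v\to u_k$ of cost $k(\ell-1)$, and
- cap the heuristic value of $v$ at $k(\ell-1)$.

The only predecessor of $v$ is now $u_i$, which lies in a block below $\ell$. The heuristic thus remains consistent and monotonic, and we again have an instance.

Until it chooses to expand the last state of block $\ell$, the algorithm expands no ring state and sees no changed value. It therefore expands all $r$ states of block $\ell$ in the modified instance as well. They have $g^*+h^{\mathrm{gen}}=k\ell$, while the optimal cost is now at most $k-1+k(\ell-1)<k\ell$. All $r>\sigma$ of them are surplus, a contradiction.

Hence there are at least $\sum_{\ell=1}^{p-1}\ell r=k(p-1)/2$ evaluations. ∎

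Switching re-evaluation off can move the same cost to the expansions.

**Theorem 2.** *For all powers of two $2\le p\le k$, there is an instance with $2k+1$ states, $b=2$, and $q<p$ on which DYN-A\* without re-evaluation performs at least $kp/4$ expansions.*

*Proof.* Replace the ring of $\mathcal I(k,p)$ by $r$ disjoint chains. Each has positions $0,\dots,p-1$, linked by transitions of cost $0$, with heuristic value $k\ell$ at level $\ell$. If $u_i$ lies in an even block, its transition of cost $c_i=k-1-i$ leads to position $0$ of chain $i\bmod r$. Otherwise this transition is removed. The last block is odd, so $0<c_i<k$ for the remaining ones.

We show by induction that the chain entries inserted at level $\ell$ are exactly the following: for each $u_i$ in an even block $a\le\ell$, one entry with $g=c_i$ at position $\ell-a$ of its chain.

The entries with $a=\ell$ come from expanding block $\ell$. All chain entries of level $\ell$ have $f$-values strictly between $k\ell$ and $k(\ell+1)$. For $\ell<p-1$, they are thus popped after block $\ell$ and before block $\ell+1$, when the level is already $\ell+1$. On each chain they occupy distinct positions of equal parity, so expanding one does not affect the others. Each is expanded and reaches the next position, which has so far been reached only from earlier blocks, at higher cost, or not at all. This inserts the claimed entry for level $\ell+1$.

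Each state of an even block $a$ therefore causes $p-1-a$ expansions. The total is $r\,((p-1)+(p-3)+\dots+1)=kp/4$. ∎

## BATCH-A\*

Keeping a state open can cost an evaluation whenever the heuristic changes. Expanding it too early can lead to a wave of re-expansions. However, many such waves can be processed together in order of increasing $g$-value, as in Martelli's B.

Algorithm 1 re-evaluates until the work spent pays for one such pass, in the style of rent-or-buy algorithms (Karlin et al. 1988). It has a parameter $\lambda>0$, a set $M$ of *marked* states, initially empty, and a counter $d$, initially $0$.

**Algorithm 1:** One step with a finite threshold $\theta\ge f_{\min}$.

```
STEP(θ):
 1  s ← an open state of least g among those with f ≤ θ
 2  if s is a goal: end the search with the path to s
 3  M ← M ∪ {s}
 4  EVALUATE(s)
 5  if f(s) ≤ θ:
 6      EXPAND(s)                              // regular expansion
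 7  else:
 8      d ← d + 1                              // deferral
 9      if d ≥ λ|M|:
10          while M contains an open state:    // flush
11              EXPAND(an open state of least g in M)
12          d ← 0
```

BATCH-A\* repeatedly calls STEP$(f_{\min})$. With a static consistent heuristic it never defers, and it expands states as A\* does. We analyze arbitrary thresholds because we need them later.

### Optimality of Solutions

Flushes may expand states with suboptimal $g$-values. The reasoning behind the no-reopening theorem of Christen et al. still applies to all other expansions.

**Lemma 2.** *In any sequence of steps, regular expansions have optimal $g$-values, so each state has at most one. A returned solution is optimal.*

*Proof.* Suppose $s$ reaches line 6 with $g(s)>g^*(s)$. Lemma 1 gives an open state $u$ on an optimal path to $s$ whose $g$-value is at most the prefix cost. Then $g(u)\le g^*(s)<g(s)$. Monotonicity and consistency give
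$$f(u)\le g(u)+h(u)\le g^*(s)+h(s)<f(s)\le\theta .$$
Line 4 did not change the values of $u$, so this contradicts the choice in line 1. A state that is closed with an optimal $g$-value is never opened again.

Suppose a goal $s$ is selected with $g(s)>C^*$. By Lemma 1, some open state $u$ has $g(u)\le f(u)\le C^*<g(s)\le\theta$, again contradicting line 1. Finally, parent pointers yield a path of cost at most $g(s)$. ∎

Both cases produce $f(u)<\theta$, so for $\theta=f_{\min}$ ties may be broken arbitrarily.

### Counting Operations

All work can be bounded in terms of marked states and deferrals.

**Lemma 3.** *If a sequence of steps marks $N$ states and has $D$ deferrals, then*
$$E\le1+(b+1)N+D\qquad\text{and}\qquad X\le N+D/\lambda .$$

*Proof.* Only marked states are expanded, so at most $1+bN$ states become known. Every other evaluation is followed by a regular expansion or a deferral. There are at most $N$ regular expansions by Lemma 2.

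Expanding $s$ only assigns $g$-values of at least $g(s)$. A flush therefore expands states in non-decreasing order of $g$ and never reopens a state it has already expanded. It performs at most $|M|\le d/\lambda$ expansions and then resets $d$. ∎

To bound the deferrals, we divide the run into *epochs*, the maximal periods without a flush. A state receives a *token* when it is first marked and whenever a regular expansion lowers its $g$-value.

**Definition 3.** A set of events is a set of *breaks* if, between any two deferrals of the same state in the same epoch, that state receives a token or a break occurs.

**Lemma 4.** *Consider an interval of the run that contains at most $Q$ breaks and ends with $|M|\le N$. The number of deferrals in this interval is at most*
$$(b+1)N+N\sqrt{(b+1)\lambda Q}.$$

*Proof.* Charge each deferral of a state $s$ to the latest token of $s$. This token was issued in the current epoch. Indeed, at the start of the epoch $s$ was either unmarked or closed, and within an epoch only regular expansions open states.

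For an epoch $e$, let $D_e$ and $Q_e$ count its deferrals and breaks inside the interval. Let $w_e$ count the tokens it issues up to the end of the interval. Then $\sum_eQ_e\le Q$, and Lemma 2 gives $\sum_ew_e\le(b+1)N$.

Two deferrals charged to the same token are separated by a break, so $D_e\le w_e(Q_e+1)$. Line 9 ensures $D_e\le\lambda N+1$. Since $D_e>0$ implies $w_e\ge1$, we obtain
$$D_e-w_e\le\min\{\lambda N,\;w_eQ_e\}\le\sqrt{\lambda N}\sqrt{w_eQ_e}.$$
By the Cauchy–Schwarz inequality, $\sum_e\sqrt{w_eQ_e}\le\sqrt{(b+1)NQ}$. Summing over the epochs proves the claim. ∎

**Theorem 3.** *On every instance, BATCH-A\* terminates with an optimal solution and has slack $0$. With $Q=\min\{q,n\}$,*
$$E\le1+2(b+1)n+n\sqrt{(b+1)\lambda Q},$$
$$X\le n+(b+1)n/\lambda+n\sqrt{(b+1)Q/\lambda}.$$
*For constant $b$ and $1/Q\le\lambda\le Q$, this gives $E=O(n\sqrt{\lambda Q})$ and $X=O(n\sqrt{Q/\lambda})$.*

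*Proof.* A selected state satisfies $g^*(s)+h^{\mathrm{gen}}(s)\le f(s)=f_{\min}$. All marked states are thus certified, the slack is $0$, and $|M|\le n$.

A state is deferred only if its heuristic value has changed since its last evaluation. The regular expansions that change the heuristic therefore form a set of breaks. There are at most $\min\{q,|M|\}$ of them.

Lemmas 3 and 4 apply to every prefix of the run. They imply termination, because the state space is finite, and they give the stated bounds. ∎

The choice $\lambda=1$ requires no knowledge of $n$ or $q$. For constant $b$ it gives $O(n\sqrt q)$ operations, and never more than $O(n^{3/2})$.

## A Matching Lower Bound

We now show that no other schedule of evaluations and expansions is asymptotically better in the worst case. The bound holds for every run on one fixed instance, so neither randomization nor advance knowledge of the instance helps.

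**Theorem 4.** *Every A\*-like run on $\mathcal I(k,p)$ with slack $\sigma<k/p$ satisfies $EX\ge k^2p/256$, and hence $E+X\ge k\sqrt p/8$.*

*Proof.* Let $E_\ell$ count the evaluations at level $\ell$, and $X_\ell$ the expansions that start at level $\ell$.

We first show that open ring states cost evaluations. All $r$ states of block $\ell$ have $g^*+h^{\mathrm{gen}}=k\ell$. Since $\sigma<r$, there is a time $t_\ell$ with $f_{\min}\ge k\ell$ before the last of them is first expanded. The level at $t_\ell$ is at most $\ell$. It is also at least $\ell$, because the last known spine state is open and its $f$-value is at most $k$ times the level.

Every known ring state has $g\le k-1$. If it is open at $t_\ell$, it has $\hat h>k(\ell-1)$ and so was evaluated at level $\ell$. At most $E_\ell$ ring states are therefore open at $t_\ell$.

Next, we show that long closed stretches of the ring cost expansions. Let $m$ be a power of two with $2\le m\le p/2$, and let $K=mr$. Split $v_0,\dots,v_{k-1}$ into $K$ consecutive *arcs* of $k/K$ states, and group these into $K/2$ consecutive pairs.

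Fix $\ell$ with $m\le\ell<p$. Blocks $\ell-m,\dots,\ell-1$ consist of $K$ consecutive spine states, all expanded before $t_\ell$. Their indices cover all residues modulo $K$. The last $\log_2K$ bits of $i$, reversed, are the leading bits of $\rho(i)$. Each arc thus receives a transition from exactly one of these spine states.

Consider a pair with no open state at $t_\ell$, and let $u_i$ be the one of these spine states that leads into its first arc. Applying (1) along the ring shows that, at $t_\ell$, all states of the second arc are known, closed, and have $g\le k-1-i$. Before $u_i$ was first expanded, every known ring state had $g\ge k-i$. Each of the $k/K$ states of the second arc was therefore opened and expanded in between, at a level from $\ell-m$ to $\ell$.

Counting the pairs with and without an open state gives
$$\frac K2\le E_\ell+\frac Kk\,(X_{\ell-m}+\dots+X_\ell).$$
We sum over the at least $p/2$ values of $\ell$. Each $X_i$ occurs at most $m+1\le2m$ times. Substituting $K=mk/p$ yields
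$$\frac{mk}4\le E+\frac{2m^2}{p}\,X. \tag{2}$$

Traversing the spine requires $E\ge k$ and $X\ge k$. Let $m$ be the power of two with $8E/k\le m<16E/k$, so $m\ge8$. If $m\le p/2$, then (2) and $E\le mk/8$ give
$$X\ge\frac{kp}{16m}>\frac{k^2p}{256E}.$$
Otherwise $E>mk/16>kp/32$, and the claim follows from $X\ge k$. The bound on the sum follows from $E+X\ge2\sqrt{EX}$. ∎

**Corollary 1.** *For all integers $n\ge5$, $q\ge1$, and $\sigma\ge0$, there is an instance with at most $n$ states, at most $q$ changes, $b=2$, and integer costs on which every A\*-like run with slack $\sigma$ satisfies*
$$EX=\Omega\big(n^2\min\{q,\;n/(\sigma+1)\}\big).$$

*Proof.* Take the largest power of two $k$ with $2k+1\le n$. If $\sigma<k$, apply Theorem 4 with the largest power of two $p\le\min\{q,k/(\sigma+1)\}$. Otherwise, the bound $EX\ge k^2$ on $\mathcal I(k,1)$ suffices. ∎

For constant $b\ge2$, slack $0$, and $q\le n$, the worst-case trade-off is thus $EX=\Theta(n^2q)$. By Theorem 3, varying $\lambda$ attains every point of this curve from $(n,nq)$ to $(nq,n)$ up to constant factors.

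Pathmax (Mérő 1984) does not reduce the total. Suppose an expansion of $s$ may raise each successor's value to $\hat h(s)-c(t)$, and raise $\hat h(s)$ to the least $c(t)+\hat h(s')$ over its transitions. Every non-goal state of $\mathcal I(k,p)$ has a transition of cost $0$ to a non-goal state, so stored values still never exceed $k\ell$ at level $\ell$. Each expansion raises at most three values. Counting these as evaluations, the same proof gives $(E+3X)X\ge k^2p/256$, and so $E+X=\Omega(k\sqrt p)$.

## Speculation

Corollary 1 leaves room for improvement once the slack exceeds about $n/q$. We now show that this improvement can be realized up to a logarithmic factor.

In this section, costs and finite heuristic values are integers. With integer costs, rounding a heuristic up preserves all three of its properties. Let $L=\lfloor\log_2(C^*+1)\rfloor+1$.

Algorithm 2 chooses thresholds by a budgeted exponential and binary search, an idea from Helmert et al. (2019). By Lemma 2, we need not restart the search for each threshold.

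**Algorithm 2:** BATCH-A\* with speculation.

```
 1  for j = 0, 1, 2, …:  PROBE(2^j − 1, 2^(j+1) − 2)

PROBE(lo, hi):
 2  choose an integer budget β ≥ 1;  start ← |M|
 3  while f_min ≤ hi:
 4      if lo < hi and |M| = start + β:        // split
 5          mid ← ⌊(lo + hi)/2⌋
 6          PROBE(lo, mid);  PROBE(mid + 1, hi);  return
 7      STEP(hi)
```

A call *owns* the states that are first marked by its own executions of line 7.

**Lemma 5.** *For any choice of budgets:*

*(a) there are at most $L$ top-level calls, and at most $j+1\le L$ calls are active at once;*

*(b) every uncertified marked state is owned by an active call with $lo<hi$;*

*(c) the starts of calls form a set of breaks;*

*(d) the algorithm terminates with an optimal solution.*

*Proof.* By induction, a call returns only when $f_{\min}\ge hi+1$, and it starts only after $f_{\min}\ge lo$ has held. Lemma 1 gives $lo\le C^*$, so $j<L$. A top-level interval contains $2^j$ integers and each split halves it. This proves (a).

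A state owned by a call has $g^*+h^{\mathrm{gen}}\le hi$. It is certified once the call returns, and immediately if $lo=hi$. This proves (b).

A deferred state has $f>hi$, so the same call can select it again only after its $g$-value drops. Within an epoch, this issues a token. No call resumes taking steps after another has started, which proves (c).

Each call that splits owns at least one state, so there are finitely many calls. Lemmas 2–4 give (d). ∎

**Theorem 5.** *On instances with integer costs and heuristic values, Algorithm 2 with a fixed budget $\beta$ has slack $\sigma=\beta L$. Suppose $b$ is constant and $\sigma\le n$, and let $Q=nL/\sigma$. Then for $1/Q\le\lambda\le Q$,*
$$E=O(n\sqrt{\lambda Q})\qquad\text{and}\qquad X=O(n\sqrt{Q/\lambda}).$$

*Proof.* A call with $lo<hi$ owns at most $\beta$ states. By Lemma 5(a) and (b), at most $\beta L$ marked states are uncertified at any time. This bounds the slack and gives $|M|\le n+\beta L\le2n$.

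Each call that splits owns exactly $\beta$ states. The number of calls is thus at most
$$L+2|M|/\beta\le3L+2n/\beta\le5Q.$$
Lemmas 3, 4, and 5(c) give the bounds. ∎

The resulting product is $EX=O(n^3L/\sigma)$. For $q\ge n/\sigma$, this is within a factor of $O(L)$ of Corollary 1. For smaller $q$, Theorem 3 already matches the lower bound.

If only the total work matters, the budget can grow with the search.

**Theorem 6.** *Let $b$ be constant, and let costs and heuristic values be integers. Run Algorithm 2 with $\lambda=1$, where each call chooses $\beta=1+\lfloor|M|/(j+1)\rfloor$. Then $E+X=O((n+L)\sqrt L)$, regardless of how often the heuristic changes.*

*Proof.* We first bound $|M|$. Fix a time, let $J=j+1$, and list the active calls with $lo<hi$ from the outermost inward. There are at most $J$ of them. Let $U_i$ be the number of states owned by the first $i$. When call $i+1$ started, Lemma 5(b) gave $|M|\le n+U_i$. Hence $U_{i+1}\le U_i+1+(n+U_i)/J$, or equivalently
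$$n+J+U_{i+1}\le(1+1/J)(n+J+U_i).$$
Since $U_0=0$ and $(1+1/J)^J<3$, we get $|M|\le3(n+L)$.

Now let *stage* $i$ be the interval in which $2^i\le|M|<2^{i+1}$. Every deferral lies in some stage. A call that both starts and splits in stage $i$ marks more than $2^i/L$ states within it, so there are at most $L$ such calls. Every call that starts in the stage is a top-level call, a child of one of these calls, or a child of a call that was active when the stage began. The stage therefore contains at most $L+2L+2L=5L$ breaks.

By Lemma 4, stage $i$ has $O(2^i\sqrt L)$ deferrals. Summing over the stages and applying Lemma 3 completes the proof. ∎

## Applications

### Online Abstraction Refinement

Christen et al. (2025) establish the three required properties for the heuristics of interleaved search (Franco and Torralba 2019) and online Cartesian abstraction refinement (Eifler and Fickert 2018). Both can be used in BATCH-A\*, with refinement triggered by expansions. Interleaved search doubles its time slices, so $q$ is small and little can be gained. Online refinement can change the heuristic at any expansion, and Theorem 3 still guarantees $O(n^{3/2})$ operations under bounded branching. We do not claim that these particular heuristics produce our worst cases.

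### Progression-Based Heuristics

Our upper bounds use consistency only in Lemma 2, along a path between two known states. They therefore extend to DYN-admissible, DYN-monotonic heuristics that are only *partially DYN-consistent* in the sense of Christen et al., that is, consistent along all such paths. They do not cover landmark progression or lazy evaluation in general, as these can be inconsistent between known states.

### Future Work

A factor of $L$ remains between Theorem 5 and Corollary 1. In addition, Theorem 4 is restricted to A\*-like runs, unlike Theorem 1. An algorithm that stores all generated transitions can propagate costs without further expansions, and we prove no lower bound on the time this takes.

## Conclusion

We studied the repeated work caused by admissible and consistent heuristics that improve during search. Under bounded branching, $q\le n$ changes can cost DYN-A\* a factor of $\Omega(q)$ in either setting. The same holds for every OPTEX black-box algorithm that avoids surplus states. Reopening in batches reduces the factor to $O(\sqrt q)$, which is optimal for A\*-like search without speculation. In this setting, a worst-case optimal algorithm must sometimes expand a state before it has found a cheapest path to it.

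## References

Christen, R.; Pommerening, F.; Büchner, C.; and Helmert, M. 2025. A Formalism for Optimal Search with Dynamic Heuristics (Extended Version). arXiv:2504.21131.

Dechter, R.; and Pearl, J. 1985. Generalized Best-First Search Strategies and the Optimality of A\*. *JACM* 32(3).

Eifler, R.; and Fickert, M. 2018. Online Refinement of Cartesian Abstraction Heuristics. In *Proc. SoCS*.

Franco, S.; and Torralba, Á. 2019. Interleaving Search and Heuristic Improvement. In *Proc. SoCS*.

Goldenberg, M.; Felner, A.; Stern, R.; Sharon, G.; Sturtevant, N.; Holte, R. C.; and Schaeffer, J. 2014. Enhanced Partial Expansion A\*. *JAIR* 50.

Hart, P. E.; Nilsson, N. J.; and Raphael, B. 1968. A Formal Basis for the Heuristic Determination of Minimum Cost Paths. *IEEE Transactions on Systems Science and Cybernetics* 4(2).

Helmert, M.; Lattimore, T.; Lelis, L. H. S.; Orseau, L.; and Sturtevant, N. R. 2019. Iterative Budgeted Exponential Search. In *Proc. IJCAI*. arXiv:1907.13062.

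Karlin, A. R.; Manasse, M. S.; Rudolph, L.; and Sleator, D. D. 1988. Competitive Snoopy Caching. *Algorithmica* 3.

Koyfman, D.; Shperberg, S. S.; Atzmon, D.; and Felner, A. 2024. Minimizing State Exploration While Searching Graphs with Unknown Obstacles. In *Proc. AAMAS*.

Martelli, A. 1977. On the Complexity of Admissible Search Algorithms. *Artificial Intelligence* 8(1).

Mérő, L. 1984. A Heuristic Search Algorithm with Modifiable Estimate. *Artificial Intelligence* 23.

Sturtevant, N. R.; and Helmert, M. 2019. Exponential-Binary State-Space Search. arXiv:1906.02912.

Sturtevant, N. R.; Zhang, Z.; Holte, R.; and Schaeffer, J. 2008. Using Inconsistent Heuristics on A\* Search. In *AAAI Workshop on Search Techniques in Artificial Intelligence and Robotics*.

Wilber, R. 1989. Lower Bounds for Accessing Binary Search Trees with Rotations. *SIAM Journal on Computing* 18(1).
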